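\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\set}[1]{\{#1\}}

\begin{document}
\title{Overlapping Path Abstractions Can Be Exponentially Smaller than State Elimination on Parametric Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Overlapping Path Abstractions on Parametric Markov Chains}
\institute{}
\maketitle

\begin{abstract}
Hartmanns and Modderman showed that a discrete-time Markov chain can be model checked by path abstraction along any finite sequence of sets of states, where earlier methods used nested or disjoint sets.
We determine how much this freedom can save on parametric chains, measured by the number of terms in the rational functions that label the transitions.
For infinitely many $n$, we construct a chain with $O(n)$ states, bounded out-degree, and labels linear in $n$ parameters, on which $O(n)$ abstractions over at most three states each remove all parameters.
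No label ever has more than four terms.
On the same chain, state elimination in \emph{every} order, fraction-free Gaussian elimination with diagonal pivots, and recursive SCC abstraction all produce an irreducible factor with $2^{\Omega(n)}$ terms.
For linear labels, this gap is optimal up to the constant in the exponent.
With a fixed number $k$ of parameters, the largest gap for expanded functions is $\Theta(n^k)$.
We also prove a limit: on a complete $n$-state chain whose reachability probability is identically $\frac12$, the best combination of state elimination and abstractions over at most $w\leqslant n-2$ states needs labels with $(n-w)!$ terms, up to factors polynomial in $n$.
\end{abstract}

\section{Introduction}

In a parametric discrete-time Markov chain (pDTMC), transitions are labelled with rational functions, and model checking means computing the probability of reaching a goal as a function of the parameters.
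The standard methods are \emph{state elimination}~\cite{Daws,HHZ}, recursive abstraction of strongly connected components (SCCs)~\cite{AJWKB,JCV}, and fraction-free Gaussian elimination~\cite{Bareiss,HBK}.
A main bottleneck is the growth of the intermediate functions.
Tools try to contain it by choosing a good elimination order, cancelling common factors, and storing polynomials in factorized form~\cite{HHZ,JCV}.

\emph{Path abstraction}~\cite{AJWKB} replaces the paths through a set of states by direct transitions.
Hartmanns and Modderman~\cite{HM} proved that it may be applied along an arbitrary sequence of sets of non-absorbing states, and their reference implementation accepts pDTMCs.
They leave open what the method costs and whether it is worth combining with state elimination.
Their sets may \emph{overlap}, so a state can be bypassed for some of its predecessors and kept for the others.
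We ask how much this can reduce the intermediate functions, compared with the best possible elimination order.

\paragraph{Our contribution.}
In Sec.~\ref{sec:gain}, we turn every connected triangle-free graph $H$ with $n\geqslant2$ vertices and maximum degree at most three into an explicit pDTMC with $3n+3$ states and linear labels.
At most $4n$ abstractions over pairs and triples make it parameter-free, using labels of at most four terms (Theorem~\ref{thm:upper}).
State elimination can then finish on plain numbers.
Without these abstractions, each of the three standard methods computes a function whose size is exponential in the treewidth of $H$, even after cancellation and factorization (Theorem~\ref{thm:lower}).
This holds for every elimination order and every order of diagonal pivots.
For expanders, the gap is $2^{\Theta(n)}$, and a variant with a fixed number $k$ of parameters has a gap of $\Theta(n^k)$ for expanded functions.
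Both match the general upper bound for linear labels.

In Sec.~\ref{sec:limit}, we show that overlap cannot always avoid large functions, even if the final answer is a constant.
For a complete chain, we determine the smallest achievable label size, up to polynomial factors, in terms of the number of states allowed per step (Theorem~\ref{thm:limit}).
The lower bound covers all mixtures of path abstraction and state elimination, of any length.

All lower bounds concern quotients of expanded or factorized polynomials.
They do not apply to arithmetic circuits~\cite{GHS}, for which state elimination always takes polynomial space.

\paragraph{Related approaches.}
The closest lower bound is that of Hutschenreiter, Baier and Klein~\cite[Lemma~1]{HBK}, who give pDTMCs whose \emph{final} function has exponentially many monomials.
Such a bound affects all methods equally and cannot separate them.
The same applies to the lower bounds on regular expressions by Ehrenfeucht and Zeiger~\cite{EZ} and by Gruber and Holzer~\cite{GH}.
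The ideas of pumping cycles in a complete digraph and of using expanders appear there, and the link between elimination orders and treewidth is classical~\cite{BFKKT}.
Our abstractions over pairs act like the self-loop and transition eliminations from which Junges et al.~\cite{JAH} build state elimination.
Later work on path abstraction extends it to rewards~\cite{HM2}.
We are not aware of an earlier exponential separation between path abstraction and state elimination.

\section{Background}
\label{sec:background}

We use the notation of~\cite{HM}.
Matrices are indexed by finite sets, $T(X)$ is the principal submatrix of $T$ on $X$, and $\1$ is an identity matrix.
We write vectors as formal sums of states, so a state also denotes its unit vector.

\subsection{Parametric Markov Chains}

A \emph{pDTMC} $M=(\P,a)$ has a finite state space $S$, an initial state $a$, and \emph{labels} $\P(st)\in\mathbb{Q}(y_1,\ldots,y_k)$ with $\sum_t\P(st)=1$ for all $s$.
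Its \emph{transitions} are the pairs with a nonzero label.
We require a nonempty open set of parameter values on which all these labels are positive.
$M$ is \emph{linear} if its labels are polynomials of degree at most one.
The matrix of labels is $\P_2$, and $K$ is the set of non-absorbing states.
Our chains have two absorbing states, the goal $g$ and the sink $\bot$, and every state reaches one of them.
For $X\subseteq K$ and $t\notin X$, the probability of the paths from $s$ through $X$ to $t$ is therefore the rational function
\[
\P(sX^*t)=\P(st)+\P_2(s,X)\,(\1-\P_2(X))^{-1}\,\P_2(X,t).
\]

\begin{definition}
Let $N/D$ be a rational function in lowest terms.
Its \textbf{size} is the total number of terms of $N$ and $D$.
Its \textbf{factorized size} is the least total number of terms of the distinct factors, over all ways to write $N$ and $D$ as products of polynomials.
\end{definition}
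The factorized size is at most the size.

\subsection{Path Abstraction and State Elimination}

A state of $X\subseteq K$ is an \emph{input} of $X$ if it equals $a$ or has a predecessor outside $X$.
In the \textbf{path abstraction} $M-X$, each input $s$ has the labels $\P(sX^*t)$ for $t\notin X$ and no transitions into $X$.
The other states of $X$ are removed, and states outside $X$ keep their labels.
We write $M-(X_1,\ldots,X_t)$ for successive abstractions, in which removed states are ignored.
By~\cite[Corollary~1]{HM},
\begin{equation}\label{eq:absorb}
M-(X_1,\ldots,X_t,X)=M-X\qquad\text{whenever }X_1,\ldots,X_t\subseteq X.
\end{equation}
\textbf{Eliminating} a state $s\in K\setminus\set{a}$ removes $s$ and replaces each remaining label $\P(ut)$ by $\P(u\set{s}^*t)$.

\begin{definition}
A \textbf{schedule} is a finite sequence of path abstractions and state eliminations.
It is \textbf{complete} if in the end all successors of $a$ are absorbing.
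Its \textbf{width} is the largest number of not yet removed states that are abstracted over or eliminated in one step.
\end{definition}
We compare schedules with the following three \textbf{standard methods}.
\begin{enumerate}
\item \emph{State elimination} eliminates $K\setminus\set{a}$ in some order.
Once the set $X$ has been eliminated, the labels are $\P(sX^*t)$.
\item \emph{Fraction-free elimination} triangulates $\1-\P_2(K)$, with rows and columns in a common, arbitrary order.
Its pivots are the polynomials $\det(\1-\P_2(X))$ for the initial segments $X$ of this order~\cite{Bareiss}.
\item \emph{Recursive abstraction}~\cite{AJWKB,JCV} starts from $X=K$.
It recursively processes every SCC that contains a cycle in the digraph induced by the non-input states of $X$, and then abstracts over $X$.
\end{enumerate}
Since all states of our chains are reachable, abstracting over a set disjoint from $X$ changes neither the inputs of $X$ nor the labels leaving its states.
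By~\eqref{eq:absorb}, the third method thus computes $\P(sX^*t)$ for every input $s$ of every set $X$ in the recursion.

\begin{lemma}\label{lem:basic}
Let $q(s)=s-\P_2(s,\cdot)$ denote the \emph{row} of $s$.
\begin{enumerate}
\item The row of an input $s$ in $M-X$ is the unique vector in the span of $\set{q(u)\mid u\in X}$ that agrees with the unit vector $s$ on $X$.
\item If $M$ is linear with $k$ parameters and $|K|=m$, then all labels and pivots of the standard methods have size at most $2\binom{m+k}{k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1: the new rows arise by multiplying the matrix of old rows by $(\1-\P_2(X))^{-1}$, which turns its $X$-block into $\1$.
Part 2: by Cramer's rule, all numerators and denominators have degree at most $m$.\qed
\end{proof}

\section{An Exponential Gain from Overlapping Sets}
\label{sec:gain}

Let $H$ be a connected triangle-free graph of maximum degree at most three, with vertex set $V$ and $n=|V|\geqslant2$.
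We write $v\sim w$ for adjacency, and $\partial C$ for the set of vertices outside $C\subseteq V$ that have a neighbour in $C$.
Fix $v_0\in V$ and $\eta=\frac1{256}$.

\begin{definition}\label{def:chain}
The pDTMC $M_H$ has the states $a,g,\bot$ and, for each $v\in V$, three states $b_v,c_v,d_v$ of \emph{index} $v$ and a parameter $y_v\in(0,1)$.
With the constant vectors
$\mu_v=\eta^2\sum_{w\sim v}\bigl(c_w+2b_w+g+\sum_{u\sim w}d_u\bigr)$,
its transitions are $a\to d_{v_0}$ and
\begin{align*}
d_v&\to\eta\Bigl(y_v(d_v+c_v)+2(1-y_v)\,b_v+g+\sum_{w\sim v}d_w\Bigr),\\
b_v&\to\tfrac12(d_v+\mu_v),\\
c_v&\to\eta\sum_{w\sim v}\bigl((1-\eta y_w)\,d_w+\eta(1-y_w)\,c_w+2\eta y_w\,b_w\bigr).
\end{align*}
The remaining probability, which is constant for each state, leads to $\bot$.
\end{definition}
$M_H$ is linear, and no state has more than 15 successors.
From now on we omit the $\bot$-coordinate of all vectors.
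Expanding the definition gives
\begin{align}
q(c_v)&=(c_v-\mu_v)-\eta\sum_{w\sim v}q(d_w),\label{eq:c}\\
q(d_v)&=q(d_v)|_{y_v=0}-y_v\beta_v,\label{eq:d}\\
\text{where}\quad\beta_v&=\eta(d_v+c_v-2b_v)=\eta\bigl((c_v-\mu_v)-2q(b_v)\bigr).\label{eq:beta}
\end{align}
By~\eqref{eq:c}, the distribution of $c_v$ becomes $\mu_v$ once $c_v$ has bypassed the states $d_w$ with $w\sim v$.
By~\eqref{eq:d} and~\eqref{eq:beta}, $y_v$ then cancels within $\set{b_v,c_v,d_v}$.
State elimination can only bypass $d_w$ by eliminating it, which puts $y_w$ into a denominator until the neighbours of $w$ have been eliminated as well.

\subsection{Removing the Parameters by Path Abstraction}

\begin{theorem}\label{thm:upper}
Abstract $M_H$ over all pairs $\set{c_v,d_w}$ with $v\sim w$, and then over all triples $\set{b_v,c_v,d_v}$.
During these at most $4n$ steps, each label is a quotient of polynomials of degree at most one in a single parameter, and so has size at most four.
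After them, all labels are constants.
\end{theorem}

\begin{proof}[sketch]
Apply Lemma~\ref{lem:basic}, part~1, with~\eqref{eq:c} for the pairs and with \eqref{eq:d} and~\eqref{eq:beta} for the triples.
App.~\ref{app:gain} has the full proof.
\end{proof}
Eliminating the remaining states in any order gives a complete schedule of width three whose labels all have size at most four.
Path abstraction alone suffices, too: a state $s\neq a$ is removed by abstracting over $\set{u,s}$ for each predecessor $u\neq s$ in turn.

\begin{example}
Let $H$ be the single edge $\set{1,2}$ and let $X=\set{b_1,c_1,d_1}$.
In $M_H-X$ and in $M_H-(\set{c_1,d_2},X)$, the transition from $d_1$ to $g$ has the labels
\[
\frac{\eta+\eta^3(1-y_1)}{1-\eta-\eta^3(1-y_1)}
\qquad\text{and}\qquad
\frac{\eta+\eta^3}{1-\eta-\eta^3},
\]
respectively.
The overlapping pair makes $y_1$ cancel although $d_2$ is still present.
\end{example}

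\subsection{Lower Bounds for the Standard Methods}

For $X\subseteq K\setminus\set{a}$, let $V_X=\set{v\mid d_v\in X}$.
Call $v\in V_X$ \emph{exposed} if $b_v$, $c_v$, or some $d_w$ with $w\sim v$ lies outside $X$.
Our main lemma shows that the parameters of many exposed vertices end up in one irreducible factor, whichever other states $X$ contains.

\begin{lemma}\label{lem:key}
Let $X\subseteq K\setminus\set{a}$, let $C$ be a connected component of $H[V_X]$ with $r\geqslant1$ exposed vertices, and let $v\in C\cup\partial C$.
Let $D$ be $\det(\1-\P_2(X))$ or the denominator of $\P(d_vX^*g)$ in lowest terms.
Then every factorization of $D$ has a factor of degree at least $r/10$ with at least $2^{r/10}$ terms.
\end{lemma}

\begin{proof}[sketch]
Restricted to well-separated exposed vertices, the determinant is proportional to $\det(\1-\Gamma\operatorname{diag}(y_j))$ for a strictly diagonally dominant matrix $\Gamma$ without zero entries.
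This polynomial is irreducible and contains every multilinear monomial, and a pole of the label shows that it does not cancel.
App.~\ref{app:gain} has the full proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $H$ have treewidth $\tau\geqslant2$.
On $M_H$, each of the three standard methods, in any order, computes a label or pivot of factorized size at least $2^{\tau/140}$.
The reduced denominator of this label, or the pivot, has an irreducible factor of degree at least $\tau/140$ with at least $2^{\tau/140}$ terms.
\end{theorem}

\begin{proof}[sketch]
Each method meets a set $X$ to which Lemma~\ref{lem:key} applies with $r\geqslant\tau/14$.
App.~\ref{app:gain} has the full proof.
\end{proof}
There are arbitrarily large connected cubic graphs whose treewidth is linear in their number of vertices, namely expanders~\cite{GM}.
Subdividing each edge removes all triangles and does not lower the treewidth.
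This gives our main result.

\begin{corollary}\label{cor:main}
For infinitely many $n$, there is a linear pDTMC with $3n+3$ states, $n$ parameters and out-degree at most 15 that has a complete schedule of path abstractions of width three with labels of size at most four, while every standard method computes a function of factorized size $2^{\Omega(n)}$.
\end{corollary}
By Lemma~\ref{lem:basic}, part~2, the standard methods never exceed size $2^{O(n)}$ on linear pDTMCs with $O(n)$ states and parameters.
Only the constant in the exponent, which we have not optimized, can therefore be improved.
The construction also works with few parameters.

\begin{corollary}\label{cor:k}
Let $H$ have treewidth $\tau\geqslant2$, and let $k\geqslant1$.
There is a linear pDTMC with $k$ parameters and the transitions of $M_H$ on which the abstractions of Theorem~\ref{thm:upper} remove all parameters using labels of size at most $2k+2$, while every standard method computes a function of size at least $\binom{\lceil\tau/140\rceil+k}{k}$.
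\end{corollary}

\begin{proof}[sketch]
Replace each $y_v$ by a generic affine function of $k$ new parameters.
App.~\ref{app:gain} has the full proof.
\end{proof}
For fixed $k$ and $\tau=\Omega(n)$, this separates $O(1)$ from $\Omega(n^k)$, which again matches Lemma~\ref{lem:basic}.
Note that Corollary~\ref{cor:k} bounds the size only, not the factorized size.

\section{A Lower Bound for All Schedules}
\label{sec:limit}

One might now hope that a good schedule exists whenever the final function is small.
We refute this with a variant of the complete benchmark chains of~\cite{HBK}.
The linear pDTMC $L_n$ has the states $a,g,\bot$ and $[n]=\set{1,\ldots,n}$, and the transitions
\[
a\to1,\qquad
i\to\sum_{j\neq i}x_{ij}\cdot j+\tfrac12\Bigl(1-\sum_{j\neq i}x_{ij}\Bigr)(g+\bot)\quad(i\in[n]),
\]
with independent parameters $x_{ij}$.
By symmetry, it reaches $g$ with probability~$\frac12$.

The labels of a general schedule need not have the form $\P(sX^*t)$, so we argue on words, following the free monoid view of~\cite{HM}.
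Fix a schedule, and let $M_t=(\P_t,a)$ be the chain after $t$ steps.
On any finite or infinite path of $M_0$, we define the \emph{$t$-survivors} as follows.
All positions are $0$-survivors, and the first position always survives.
An abstraction over $X$ simultaneously deletes every survivor that carries a state of $X$ and whose preceding survivor does so as well.
This is the operation $x\mapsto x-X$ of~\cite{HM}.
The elimination of $s$ deletes every non-initial survivor that carries $s$.

\begin{lemma}\label{lem:survivors}
For every $t$, the following hold.
\begin{enumerate}
\item Whether a position is a $t$-survivor depends only on the prefix that ends there.
Dropping everything before a $t$-survivor does not change the later $t$-survivors.
\item If $u\in K$ has not been removed in $M_t$, then $\P_t(uv)$ is the sum of $\P(x)$ over the paths $x$ from $u$ to $v$ with exactly two $t$-survivors, the first and the last position.
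Hence the $t$-survivors of a path from $a$ spell a path of $M_t$.
\item Let $\pi z$ be a path with infinitely many $t$-survivors, where $\pi\in S^+$.
Then there is a position of $z$ from which on all paths $\pi'z$ with $\pi'\in S^+$ have the same $t$-survivors.
\end{enumerate}
\end{lemma}

\begin{proof}[sketch]
All parts follow by induction on $t$.
App.~\ref{app:limit} has the full proof.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $1\leqslant w\leqslant n-2$.
Every complete schedule of width at most $w$ for $L_n$ produces a label of factorized size at least
\[
\frac{(n-w-1)!}{n(n+1)}.
\]
Some complete schedule of width $w$ has only labels of size at most $(n+1)(n-w+2)!$.
\end{theorem}

\begin{proof}[sketch]
Consider the step after which no infinite path in $K$ has infinitely many survivors.
Before this step, every cycle that avoids its states can already be pumped inside a single transition.
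Each such cycle forces its own monomial into the denominator of that transition's label.
App.~\ref{app:limit} has the full proof.
\end{proof}
Thus $L_n$ can be solved with labels of polynomial size exactly if one step may handle all but $O(\log n/\log\log n)$ states.
Such a step passes almost the whole problem to an equation solver.

\section{Conclusion and Future Work}

Allowing arbitrary abstraction sets, as in~\cite{HM}, can reduce the intermediate functions of a linear pDTMC from exponential to constant size, where no elimination order and no factorization can.
In our examples, a linear number of local abstractions followed by state elimination achieves this.
Combining the two techniques can therefore be exponentially better than state elimination alone.
By Theorem~\ref{thm:limit}, however, no such combination of small width keeps the labels polynomial in the size of the input and the output on all chains.

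Our chains are designed to contain local cancellations, and we make no claim about how often these occur in practice.
It would be useful to test a preprocessing step that searches for them.
We also leave open whether an exponential separation exists for acyclic pDTMCs or for pDTMCs of bounded treewidth.

\appendix

\section{Proofs of Results of Sec.~\ref{sec:gain}}
\label{app:gain}

\begin{proof}[of Theorem~\ref{thm:upper}]
Throughout, $q$ denotes the rows of $M_H$.
We claim that while the pairs are processed, no state is removed, $b_v$ keeps its row, the row of $d_v$ is $q(d_v)$ or $q(d_v)/(1-\eta y_v)$, and the row of $c_v$ is
\begin{equation}\label{eq:inv}
(c_v-\mu_v)-\eta\sum_{w\in W_v}q(d_w).
\end{equation}
Here $W_v$ is the set of $w\sim v$ for which $\set{c_v,d_w}$ has not been processed yet.
Initially, this is~\eqref{eq:c}.

Consider the step for $\set{c_v,d_w}$.
Both states are inputs, since both are successors of $d_v$.
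The vector $q(d_w)$ is $0$ at $c_v$ and $1-\eta y_w$ at $d_w$.
By Lemma~\ref{lem:basic}, part~1, the new row of $d_w$ is $q(d_w)/(1-\eta y_w)$.
The vector~\eqref{eq:inv} with $w$ deleted from $W_v$ lies in the span of the two current rows, and it is $1$ at $c_v$.
It is $0$ at $d_w$, because a contribution from $\mu_v$ or from another $q(d_{w'})$ would require a triangle $v,w,w'$.
So it is the new row of $c_v$, and the claim follows.

In~\eqref{eq:inv}, the parameter $y_w$ occurs only at $b_w,c_w,d_w$, and with degree one.
The coordinates of each $q(d_w)$ have a constant sum, so the label from $c_v$ to $\bot$ stays constant.
All labels thus have the stated form.

After the pairs, the row of $c_v$ is $c_v-\mu_v$.
The triples are disjoint, so the rows of a triple do not change until it is processed.
By~\eqref{eq:d} and~\eqref{eq:beta}, they span the same space as the constant vectors $q(b_v)$, $c_v-\mu_v$ and $q(d_v)|_{y_v=0}$.
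By Lemma~\ref{lem:basic}, part~1, each new row is the unique solution of a linear system with constant coefficients, and so is constant.
Finally, the row of $a$ never changes.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:key}]
A ball of radius two in $H$ has at most ten vertices.
We can therefore greedily choose a set $J$ of at least $r/10$ exposed vertices of $C$ whose pairwise distances in $H$ are at least three.

\emph{Step 1: the chain at $y=0$.}
Let $A$ be the nonnegative matrix obtained from $\P_2$ by setting all parameters to zero.
By~\eqref{eq:c} and~\eqref{eq:d},
\begin{equation}\label{eq:rankone}
\P_2=A+\sum_{v\in V}y_v\,\alpha_v\beta_v
\quad\text{with the column vectors}\quad
\alpha_v=d_v-\eta\sum_{w\sim v}c_w.
\end{equation}
Under $A$, the states $d_v$, $c_v$ and $b_v$ move into $K$ with probability at most $5\eta$, $4\eta$ and $\frac12+9\eta^2$, respectively.
All three values are below $\frac23$, so $G=(\1-A(X))^{-1}=\sum_\ell A(X)^\ell$ is nonnegative with row sums at most $3$.
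Moreover, each of these states moves to a state of a different index with probability at most $4\eta$.
Splitting paths at their first change of index shows, for $s\in X$, that
\begin{equation}\label{eq:decay}
\sum_{t\in X,\ \operatorname{index}(t)\neq\operatorname{index}(s)}G(s,t)\leqslant3\cdot4\eta\cdot3=36\eta.
\end{equation}

\emph{Step 2: nonnegative column vectors.}
For $j\in J$, let $\varphi_j$ be $G$ times the restriction of $\alpha_j$ to $X$, extended by zero outside $X$.
The only $c$-states with a transition to $d_j$ are the $c_w$ with $w\sim j$, and $A(c_w,d_j)=\eta$.
So $\varphi_j(s)$ is the total $A$-weight of the paths within $X$ from $s$ to $d_j$ whose last transition, if there is one, does not leave a $c$-state.
As $A(d_u,d_w)=\eta$ for $u\sim w$ and $C$ is connected, we get
\begin{equation}\label{eq:phi}
0\leqslant\varphi_j(s)\leqslant G(s,d_j)\ \ (s\in X),\qquad
\varphi_j(d_j)\geqslant1,\qquad
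\varphi_j(d_u)>0\ \ (u\in C).
\end{equation}
Let $\psi$ be $G\,A(X,g)$ on $X$, one at $g$, and zero elsewhere.
Then $\psi\geqslant0$, and $\psi(d_u)\geqslant\eta$ for $u\in C$.
Put $\Phi=\set{\psi}\cup\set{\varphi_j\mid j\in J}$.
For all $\varphi\in\Phi$ and $i\in J$,
\begin{equation}\label{eq:harm}
\varphi(s)=A(s,\cdot)\,\varphi
\quad\text{for all } s\in X\cap\bigl(\set{b_i,c_i}\cup\set{d_w\mid w\sim i}\bigr).
\end{equation}
Indeed, on $X$ we have $\psi-A\psi=0$ and $\varphi_j-A\varphi_j=\alpha_j$, and $\alpha_j$ vanishes at the listed states because $i\not\sim j$.

\emph{Step 3: exposed parameters do not cancel.}
For each $i\in J$, we find a nonnegative row vector $\sigma_i$ such that
\begin{equation}\label{eq:sigma}
|\beta_i\varphi|=\eta\,\sigma_i\varphi\qquad\text{for all }\varphi\in\Phi.
\end{equation}
Recall that every $\varphi\in\Phi$ is nonnegative and vanishes on $K\setminus X$.
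\begin{itemize}
\item If $b_i\notin X$, then $\beta_i\varphi=\eta(\varphi(d_i)+\varphi(c_i))$.
Take $\sigma_i=d_i+c_i$.
\item If $b_i\in X$, then \eqref{eq:beta} and~\eqref{eq:harm} give $\beta_i\varphi=\eta(\varphi(c_i)-\mu_i\varphi)$.
If in addition $c_i\notin X$, take $\sigma_i=\mu_i$.
\item If $b_i,c_i\in X$, then \eqref{eq:c} and~\eqref{eq:harm} further give
\[
\varphi(c_i)-\mu_i\varphi
=\eta\sum_{w\sim i}\bigl(\varphi(d_w)-A(d_w,\cdot)\varphi\bigr)
=-\eta\sum_{w\sim i,\ d_w\notin X}A(d_w,\cdot)\varphi.
\]
Take $\sigma_i=\eta\sum_{w\sim i,\,d_w\notin X}A(d_w,\cdot)$.
This sum is nonempty as $i$ is exposed.
\end{itemize}
In all three cases, Definition~\ref{def:chain} shows that $\sigma_i(d_i)>0$ and $\sum_{s\in K}\sigma_i(s)\leqslant6\sigma_i(d_i)$.
It also shows that every $s\in K$ with $\sigma_i(s)>0$ has an index within distance two of $i$.
Such an index is not in $J\setminus\set{i}$.

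Define the $J\times J$ matrix $\Gamma$ by $\Gamma(i,j)=\beta_i\varphi_j$.
Since $\varphi(d_i)>0$ for all $\varphi\in\Phi$, equation~\eqref{eq:sigma} shows that $\Gamma$ has no zero entry and that $\beta_i\psi\neq0$.
By \eqref{eq:decay}, \eqref{eq:phi} and~\eqref{eq:sigma},
\[
\sum_{j\neq i}|\Gamma(i,j)|\leqslant\eta\cdot6\sigma_i(d_i)\cdot36\eta
=\tfrac{216}{256}\,\eta\,\sigma_i(d_i)<|\Gamma(i,i)|.
\]
Every principal submatrix of $\Gamma$ is thus strictly diagonally dominant, and hence nonsingular.

\emph{Step 4: the determinant.}
For a polynomial $F$, let $\overline F$ result from setting $y_u=0$ for all $u\notin J$.
Every term of $\overline F$ is a term of $F$.
Let $E=\det(\1-\P_2(X))$.
By~\eqref{eq:rankone} and the identity $\det(\1-UW)=\det(\1-WU)$, we have $\overline E=\det(\1-A(X))\cdot\Delta$, where
\[
\Delta=\det\bigl(\1-\Gamma\operatorname{diag}(y_j)_{j\in J}\bigr)
=\sum_{I\subseteq J}(-1)^{|I|}\det\Gamma(I)\prod_{j\in I}y_j.
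\]
By Step~3, $\Delta$ has degree $|J|$ and $2^{|J|}$ terms.

Suppose that $\Delta=F_1F_2$ with nonconstant factors.
As $\Delta$ has degree one in each variable, the factors have no variable in common.
Pick $y_i$ from $F_1$ and $y_j$ from $F_2$, and set all other variables to zero.
Then
\[
(1-\Gamma(i,i)y_i)(1-\Gamma(j,j)y_j)-\Gamma(i,j)\Gamma(j,i)\,y_iy_j
\]
is a polynomial in $y_i$ times a polynomial in $y_j$.
Comparing coefficients gives $\Gamma(i,j)\Gamma(j,i)=0$, which contradicts Step~3.
So $\Delta$ is irreducible.

\emph{Step 5: the denominator.}
Write $\P(d_vX^*g)=N/D$ in lowest terms.
By Cramer's rule, $D$ divides $E$.
Hence $D(0)\neq0$, and $\overline D$ is a constant or a constant multiple of $\Delta$.
To exclude the first case, fix $j\in J$, set all parameters other than $y_j$ to zero, and let
\[
h=\psi+\kappa\,\varphi_j,\qquad\text{where}\quad\kappa=\frac{y_j\,\beta_j\psi}{1-y_j\Gamma(j,j)}.
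\]
Then $y_j\beta_jh=\kappa$, so on $X$ we have $h-Ah=\kappa\alpha_j=y_j\alpha_j\beta_jh$, that is, $h=\P_2h$.
Outside $X$, the vector $h$ is one at $g$ and zero elsewhere.
Therefore $\P(d_vX^*g)$ specializes to $h(d_v)$ if $v\in C$, and to $A(d_v,\cdot)h$ if $v\in\partial C$.
In both cases the coefficient of $\kappa$ is positive by~\eqref{eq:phi}.
Since $\beta_j\psi\neq0$, the specialized label has a pole at $y_j=1/\Gamma(j,j)$.
So $\overline D$ is not constant.

For both choices of $D$ in the lemma, $\overline D$ is thus a nonzero constant multiple of the irreducible polynomial $\Delta$.
In any factorization of $D$, the same must hold for $\overline F$ for one of the factors $F$.
This $F$ has degree at least $|J|$ and at least $2^{|J|}$ terms.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We use the characterization of treewidth by elimination orders (see~\cite{BFKKT}) in the following form.
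\begin{itemize}
\item[($*$)] Every linear order of $V$ has a vertex $v$ with $|\partial C_v|\geqslant\tau$, where $C_v$ is the component of $v$ in the subgraph induced by $v$ and all earlier vertices.
\end{itemize}

\emph{State elimination and fraction-free elimination.}
Order $V$ as the method orders the states $d_u$, and take $v$ from~($*$).
Let $X$ consist of $d_v$ and all earlier states except $a$.
Omitting $a$ does not affect a pivot, since $a$ has no predecessor.
Now $C_v$ is a component of $H[V_X]$, and each vertex of $\partial C_v$ has an exposed neighbour in it.
So $C_v$ has at least $\tau/3$ exposed vertices.
Lemma~\ref{lem:key} applies to the pivot $\det(\1-\P_2(X))$, and to the label $\P(d_uX^*g)$ for any $u\in\partial C_v$.
It also applies to $\P(d_vX^*g)$, which is the label of $d_v$ once its self-loop is removed.
The bound therefore holds as well for variants that remove self-loops eagerly.

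\emph{Recursive abstraction.}
The sets of the recursion form a tree with root $K$, whose only input is $a$.
Every set has an input, since all states are reachable.
Every $d_u$ has a self-loop, so it passes into a child of each set of which it is a non-input state.
Hence $d_u$ is an input of exactly one set $X_u$, we have $a\notin X_u$, and the sets that contain $d_u$ are $X_u$ and its ancestors.

Order $V$ by non-increasing depth of $X_u$, and take $v$ from~($*$).
Let $X=X_v$, let $C$ be the component of $v$ in $H[V_X]$, and let $r$ be the number of exposed vertices of $C$.
Let $I$ be the set of $u\in C$ for which $d_u$ is an input of $X$.

If $u\in\partial C$, then $d_u$ has transitions to and from some $d_{u'}\in X$.
On the way from $K$ down to $X$, the state $d_u$ stays in the same set as $d_{u'}$ until it becomes an input.
As $d_u\notin X$, the set $X_u$ is a proper ancestor of $X$, and so $u$ comes after $v$.
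It follows that $C_v\subseteq C$.
If $u\in C\setminus I$, then $X_u$ is a proper descendant of $X$, so $u$ comes before $v$ and cannot lie in $\partial C_v$.
Together, this gives $\partial C_v\subseteq\partial C\cup I$.

As before, $|\partial C|\leqslant3r$.
Suppose that $u\in C$ has distance more than two from every exposed vertex of $C$.
Applying the definition of exposure to $u$, to its neighbours and to their neighbours shows that $X$ contains every state whose index is within distance two of $u$.
These include all predecessors of $d_u$ other than $a$.
So $u\notin I$ unless $u=v_0$, and therefore $|I|\leqslant10r+1$.

We obtain $\tau\leqslant13r+1$.
As $\tau\geqslant2$, this implies $r\geqslant1$ and $r\geqslant\tau/14$.
Since $d_v$ is an input of $X$, the method computes $\P(d_vX^*g)$, and Lemma~\ref{lem:key} completes the proof.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:k}]
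Substitute $y_v=\theta_{v0}+\sum_{i=1}^k\theta_{vi}x_i$, where $\theta$ is rational and $0<\theta_{v0}<1$.
Near $x=0$, this is a pDTMC with the transitions of $M_H$.
All steps commute with the substitution, so the upper bound follows from Theorem~\ref{thm:upper}.

Theorem~\ref{thm:lower} provides finitely many reduced fractions $N/D$, where we treat a pivot $D$ as $1/D$.
Fix one, and let $e=\deg D\geqslant\lceil\tau/140\rceil$.
Each of the following conditions holds outside the zero set of a nonzero polynomial in~$\theta$.
\begin{enumerate}
\item \emph{The substituted $D$ contains every monomial in $x$ of degree at most $e$.}
To see this, set $\theta_{vi}=z_v$ for $i=0,\ldots,k$.
Then $D$ becomes $\sum_jD_j(z)(1+x_1+\cdots+x_k)^j$, where $D_j$ is its homogeneous part of degree $j$.
The coefficient of any such monomial is a nonzero polynomial in $z$, because $D_e\neq0$.
\item \emph{On the line $x_2=\cdots=x_k=0$, the substituted $N$ and $D$ have degrees $\deg N$ and $e$ and are coprime.}
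This line maps to a generic line in $y$-space.
A generic line preserves degrees, and it misses the common complex zeros of the coprime polynomials $N$ and $D$, which have codimension at least two.
\end{enumerate}
Choose $\theta$ so that both conditions hold for all the fractions.
A nonconstant common factor of the substituted $N$ and $D$ would keep its degree on the line of condition~2, which is impossible.
So the fractions stay in lowest terms, and by condition~1 each $D$ has $\binom{e+k}{k}$ terms.\qed
\end{proof}

\section{Proofs of Results of Sec.~\ref{sec:limit}}
\label{app:limit}

\begin{proof}[of Lemma~\ref{lem:survivors}]
Whether a step deletes a non-initial survivor depends only on its state and on the state of the preceding survivor.
Part~1 follows from this by induction on $t$.

Part~2 is clear for $t=0$.
Suppose that step $t$ abstracts over $X$.
A path from $u$ to $v$ has its two ends as its only $t$-survivors if and only if its last position is a $(t-1)$-survivor and its $(t-1)$-survivors spell
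\begin{itemize}
\item the word $uv$, in case $u\notin X$;
\item a word in $uX^*v$ with $v\notin X$, in case $u\in X$.
\end{itemize}
If step $t$ eliminates $s$, the corresponding words are those in $u\set{s}^*v$ with $v\neq s$.
By part~1, cutting at the $(t-1)$-survivors is a bijection between these paths and the matching sequences of paths that are counted at time $t-1$.
By the induction hypothesis, their total probability is $\P_{t-1}(uv)$, $\P_{t-1}(uX^*v)$ or $\P_{t-1}(u\set{s}^*v)$, respectively.
In each case this is $\P_t(uv)$.
The last claim of part~2 follows with part~1, because paths have positive probability.

For part~3, we construct positions $p_0,\ldots,p_t$ of $z$ such that the $s$-survivors from $p_s$ on do not depend on $\pi'$.
Let $p_0$ be the first position of $z$.
Given $p_{s-1}$, let $p$ be the first $(s-1)$-survivor of $\pi z$ at or after $p_{s-1}$, which exists by assumption.
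Every later $(s-1)$-survivor has the same preceding survivor in all paths $\pi'z$.
So $p_s=p+1$ has the required property.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:limit}]
As in~\cite{HM}, $\star$ joins two paths at a shared end state.

\emph{Step 1: the critical step.}
Consider the infinite paths that start in $a$ and stay in $K$.
Initially, all their positions survive.
In the end only the first one does, by completeness and Lemma~\ref{lem:survivors}, part~2.
Let $t$ be the last time at which one of them, say $az$, has infinitely many survivors.
Let $Z$ be the set of not yet removed states that step $t+1$ handles.
As $|Z|\leqslant w\leqslant n-2$, there are at least $(n-w-1)!$ simple directed cycles in $[n]\setminus Z$.
Fix such a cycle $\gamma$, written as a closed path.
Let $x^\gamma$ be the product of its parameters, and call all other parameters \emph{foreign}.

\emph{Step 2: pumping $\gamma$ inside one transition.}
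Choose paths within $K$ as follows: $\pi$ leads from $a$ to the first state of $\gamma$, and $\rho$ leads from there to state~$1$, the first state of $z$.
By the choice of $t$, the path $\pi\star\gamma\star\gamma\star\cdots$ has finitely many $(t+1)$-survivors.
Its $t$-survivors carry states that have not been removed, and beyond $\pi$ these states avoid $Z$.
So step $t+1$ deletes no position beyond $\pi$, and the path has finitely many $t$-survivors, too.
Let $p$ be the last one, and let $u$ be its state.

Let $\gamma^\ell$ denote $\ell$ rounds of $\gamma$.
By Lemma~\ref{lem:survivors}, part~1, for all large $\ell$, position $p$ is the last $t$-survivor of $\pi\star\gamma^\ell\star\rho\star z$ within the prefix $\pi\star\gamma^\ell$.
By part~3, there is a next $t$-survivor, and its distance from the end of this prefix is bounded independently of $\ell$.
For infinitely many $\ell$, it carries the same state $v\in[n]$.
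By parts~1 and~2, the subpaths between these two survivors all contribute to $F=\P_t(uv)$.
The probability of a path within $K$ is a monomial, so $F$ is a power series with nonnegative coefficients.
We conclude:
\begin{itemize}
\item[($\dagger$)] $F$ has infinitely many monomials of bounded degree in the foreign parameters.
\end{itemize}

\emph{Step 3: the denominator.}
By induction on the steps, all labels between states of $K$ are defined at the origin, and those between states of $[n]$ vanish there.
Indeed, as $a$ has no predecessor, each step only divides by a determinant whose value at the origin is one.
We may thus write $F=N/D$ in lowest terms with $D(0)=1$.

Grade the monomials by $\mathbb{Z}^n$, giving $x_{ij}$ the weight $e_j-e_i$.
All paths that contribute to $F$ have the same ends, so $F$ is homogeneous.
Let $D_0\neq0$ be the part of $D$ of weight zero.
Then $D_0F$ is a homogeneous part of $N$, hence a polynomial, and so $D$ divides $D_0$.
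Comparing total degrees and constant terms gives $D=D_0$.
Every factor of $D$ is then homogeneous as well, and has weight zero because its constant term is nonzero.

Suppose that every monomial of $1-D$ contains a foreign parameter.
Then $F=N\sum_{j\geqslant0}(1-D)^j$ has only finitely many monomials of each degree in the foreign parameters, contradicting~($\dagger$).
So $D$ remains nonconstant when the foreign parameters are set to zero.
In any factorization of $D$, the same holds for one of the factors.
This factor contains a nonconstant monomial of weight zero in the parameters of $\gamma$ alone.
As $\gamma$ is a simple cycle, that monomial is a positive power of $x^\gamma$.

Different cycles give different monomials, and there are at most $n(n+1)$ pairs $(u,v)$.
The lower bound follows by the pigeonhole principle.

\emph{Step 4: the upper bound.}
Eliminate $n-w+1$ states of $[n]$, and then abstract over the remaining $w$ states of $K$.
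The last step yields the labels $\frac12$.
Before it, each label $\P(sX^*t)$ is the quotient of
\[
\det\begin{pmatrix}\1-\P_2(X)&\P_2(X,t)\\-\P_2(s,X)&\P(st)\end{pmatrix}
\qquad\text{and}\qquad\det(\1-\P_2(X)),
\]
where $|X|\leqslant n-w+1$.
The entries of the column for $t$ have at most $n$ terms, and all other entries have at most one.
So the two determinants together have at most $(n+1)(n-w+2)!$ terms.
Each parameter occurs in only one row, so both have degree at most one in each parameter.
The factors of such a polynomial use disjoint variables, and therefore have no more terms than the polynomial itself.
Hence the bound also holds in lowest terms.\qed
\end{proof}

\end{document}
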